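# A short proof of the log-squared integrality ratio for Group Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang showed that the flow-based relaxation of the Group Steiner Tree problem with $k$ groups has integrality ratio $\Omega(\log^2 k)$, even on Hierarchically Well-Separated Trees. We give a short, self-contained proof. Its core is an induction that uses two quadratic inequalities, with no case analysis and no concentration bounds.

The proof also removes the $\log\log$ factors from the other two forms of their theorem. Our instances have $n$ vertices, $k=n^{O(1)}$ groups of size $N$, and integrality ratio $\Omega(\log N\log k)=\Omega(\log^2 n)$. This matches the upper bound of Garg, Konjevod and Ravi for trees. One further inequality shows that a random instance proposed by Feige, with edge weights halving at each level, has ratio $\Omega(\log^2 k)$ with high probability.

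**Keywords and phrases.** Group Steiner Tree, Directed Steiner Tree, integrality ratio, flow-based relaxation, branching process.

## 1 Introduction

The standard linear programming relaxation of GROUP-STEINER-TREE can underestimate the optimum by a log-squared factor, even when the input graph is a tree. This theorem of Halperin, Kortsarz, Krauthgamer, Srinivasan and Wang [HKK⁺07] led to the polylogarithmic inapproximability of the problem [HK03]. Its proof rests on a delicate estimate for a branching process. We show that, on a slightly different instance, a much easier estimate suffices and gives a stronger conclusion. Throughout, $n$ counts the vertices, $k$ counts the groups, and $N$ is the largest group size.

**(a). The Group Steiner Tree problem.** An instance consists of an undirected graph $G=(V,E)$ with edge weights $w_e\ge0$, a root $r$, and groups $g_1,\dots,g_k\subseteq V$. We seek a lightest tree that contains $r$ and meets every group. The flow-based relaxation buys fractional edge capacities that allow each group, taken alone, to receive a unit of flow from $r$. The *integrality ratio* of an instance is its optimum divided by the optimum of this relaxation.

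The lower bound holds on the following trees, which go back to Bartal [Bar96].

**Definition 1.1.** *For $c>1$, a $c$-Hierarchically Well-Separated Tree ($c$-HST) is a rooted tree whose leaves all have the same depth, and in which the weight of an edge depends only on its depth and drops by a factor of exactly $c$ from each depth to the next.*

Garg, Konjevod and Ravi [GKR00] proved that the ratio on trees is $O(\log N\log k)$. The main theorem of [HKK⁺07] gives HSTs on which it is
$$\Omega(\log^2k),\qquad \Omega\!\left(\frac{\log N\log k}{\log\log N}\right),\qquad\text{and}\qquad\Omega\!\left(\frac{\log^2n}{(\log\log n)^2}\right).$$
That paper also shows that the first bound is tight for HSTs. Approximation algorithms for general graphs have recently improved [CZ26, HY26], but we know of no later proof of this lower bound.

We prove the bounds $\Omega(\log^2k)$, $\Omega(\log N\log k)$ and $\Omega(\log^2n)$ on 2-HSTs (Theorem 2.4). They carry over to unit-weight trees and to $c$-HSTs for every fixed $c>1$.

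The outline is that of [HKK⁺07]: generate the groups by a branching process, give every level the same fractional cost, and take a union bound over integral solutions. Our branching rule, which selects exactly two children out of four, is due to Feige. As reported in [HKK⁺07], he proposed it around 1998 and conjectured a log-squared ratio. Halperin et al. left his instance open and analyzed independent selections instead. That choice requires two level-by-level Chernoff arguments and a tree of logarithmic degree, which causes the $\log\log$ losses. Their main lemma then uses a convexity argument and a four-case induction with third-order Taylor estimates.

Our contribution is a short induction for Feige's rule (Lemma 2.2), together with the observation that a *linear* bound on the covering probability is enough once the root has large degree.

**(b). The Directed Steiner Tree problem.** Here the graph is directed, and the root must reach each of $k$ terminals. As in [HKK⁺07], the lower bound transfers to the flow-based relaxation of this problem, now in the form $\Omega(\log^2n)$. We record this only for completeness. Other constructions give ratios $\Omega(\sqrt k)$ [ZK02] and $n^{\Omega(1)}$ [LL22] for the directed problem.

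**Organization.** Sections 2.1–2.3 contain the entire proof of the main theorem, and Sections 2.4–2.6 derive its variants. Section 3, which the main theorem does not need, analyzes Feige's original instance. Section 4 contains closing remarks.

## 2 Lower bounds on the integrality ratio

### 2.1 The relaxation and the instance

Write $\delta(S)$ for the set of edges leaving $S\subseteq V$. In its equivalent cut form, the relaxation is
$$
\begin{array}{lll}
\text{Minimize}&\displaystyle\sum_{e\in E}w_ex_e\\[2mm]
\text{subject to}&\displaystyle\sum_{e\in\delta(S)}x_e\ge1&\text{for every } S\ni r\text{ that is disjoint from some group},\\[2mm]
&0\le x_e\le1&\text{for every }e\in E.
\end{array}\tag{1}
$$

Fix integers $m,H\ge1$. In the tree $\mathbb T$, the root $r$ has $2m$ children, and each of them is the root of a complete 4-ary tree of height $H$. Heights are measured from the leaves, which have height $0$. The edge from a vertex of height $h$ to its parent has weight $2^h$. Thus $\mathbb T$ is a 2-HST.

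A *random group* is generated from the top down. First mark $r$. Then let every marked non-leaf vertex mark a uniformly random set of exactly half of its children, independently of all other choices. The group is the set of marked leaves.

**Parameters and notation.** The number $n$ of vertices satisfies $4^H\le n\le3m4^H$. The instance has $k=8^mn$ independent random groups, each of size $N=m2^H$. A *subtree* always means a connected subgraph containing $r$, and $w(T)$ is the weight of a subtree $T$.

**Overview of the analysis.** The fractional optimum is $O(H2^H)$. In contrast, meeting a random group with probability $1/2$ below a marked child of the root costs $\Omega(H^22^H)$. This gives a factor $H$. An integral solution must pay this price below more than $m$ children of the root, or else some group will probably escape through the other children. This gives a factor $m$. The second step is the familiar SET-COVER gap construction whose elements are the $m$-subsets of a family of $2m$ sets.

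### 2.2 The fractional solution

**Lemma 2.1.** *For every outcome of the groups, $x_e=w_e/N$ is feasible for (1) and has value $(H+1)2^{H+1}$.*

*Proof.* Clearly $x_e\le1$. Given a group, send $1/N$ units of flow from $r$ to each of its $N$ leaves. A marked vertex of height $h\le H$ has exactly $2^h$ marked leaves in its subtree, so its parent edge $e$ carries $2^h/N=x_e$ units. All other edges carry nothing. Hence every cut separating $r$ from the group has capacity at least $1$.

For each $h=0,\dots,H$ there are $2m4^{H-h}$ edges of weight $2^h$. Together they cost $2m4^{H-h}\cdot4^h/N=2^{H+1}$. □

### 2.3 The integral solution

Fix a subtree $T$ and generate one random group. For a vertex $v$, let $W_v$ be the total weight of the edges of $T$ below $v$. Let $p_v$ be the probability, given that $v$ is marked, that $T$ contains a marked leaf descending from $v$ (a leaf counts as its own descendant). If $v\notin T$, then $p_v=W_v=0$.

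#### 2.3.1 Bounding the covering probability

**Lemma 2.2.** *Every vertex $v\ne r$ of height $h$ satisfies*
$$2^hh^2\,(6p_v+2p_v^2)\le64\,W_v .$$
*In particular, $p_v\le 11\,W_v/(h^22^h)$ when $h\ge1$.*

*Proof.* We use induction on $h$. The case $h=0$ is trivial.

Let $h\ge1$, call the children $1,2,3,4$, and put $S=\sum_ip_i$. The six pairs of children are equally likely to be marked, and the process continues independently below the two marked children. Therefore
$$6p_v=\sum_{i<j}(p_i+p_j-p_ip_j)=3S-\frac{S^2}2+\frac12\sum_ip_i^2 .$$
The middle expression is at most $3S$, so $2p_v^2\le S^2/2$. Adding this to the identity gives
$$6p_v+2p_v^2\le\frac12\sum_i(6p_i+p_i^2).\tag{2}$$

Next, every $p\in[0,1]$ satisfies $6p+2p^2\le8p$, and hence
$$h^2(6p+p^2)-(h-1)^2(6p+2p^2)=(2h-1)(6p+2p^2)-h^2p^2\le16hp-(hp)^2\le64.\tag{3}$$

Only the children in $T$ contribute to (2). Applying (2), then (3), then the induction hypothesis, we obtain
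$$
\begin{aligned}
2^hh^2(6p_v+2p_v^2)&\le\sum_{i\in T}2^{h-1}h^2(6p_i+p_i^2)\\
&\le\sum_{i\in T}2^{h-1}\Big((h-1)^2(6p_i+2p_i^2)+64\Big)\\
&\le64\sum_{i\in T}\big(W_i+2^{h-1}\big)=64\,W_v.\qquad\square
\end{aligned}
$$

**Remark.** The term $2p_v^2$ is chosen to cancel the products $p_ip_j$. Each child can then be treated separately, so we never ask how $T$ divides its weight among the children.

The quantity $W_v/(h^22^h)$ already appears in Lemma 2.7 of [HKK⁺07]. For independent selections, that lemma gives the exponential bound $1-p_v\ge\exp(-O(W_v/(h^22^h)))$. In the independent setting, the linear bound also follows from Lyons's comparison of percolation with electrical conductance [Lyo92] and the Nash-Williams inequality [NW59]. These results motivate Lemma 2.2, but none of them is used here.

#### 2.3.2 Bounding the weight of an integral solution

**Lemma 2.3.** *With probability at least $1-(2/e)^n$, every subtree that meets all $k$ groups has weight greater than $mH^22^H/22$.*

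*Proof.* Fix a subtree $T$ with $w(T)\le mH^22^H/22$. At most $m$ of the $2m$ children $v$ of the root have $W_v>H^22^H/22$. By Lemma 2.2, we can therefore fix a set $A$ of $m$ children that all have $p_v\le1/2$.

The root marks exactly the set $A$ with probability $1/\binom{2m}m\ge4^{-m}$. Given this event, $T$ misses the group with probability $\prod_{v\in A}(1-p_v)\ge2^{-m}$. Thus $T$ meets all $k$ groups with probability at most
$$(1-8^{-m})^k\le e^{-k/8^m}=e^{-n}.$$
A union bound over the at most $2^n$ subtrees completes the proof. □

**Theorem 2.4.** *For all integers $m,H\ge1$, there is a* GROUP-STEINER-TREE *instance on a 2-HST, with $n=\Theta(m4^H)$ vertices and $k=8^mn$ groups of size $N=m2^H$, on which relaxation (1) has integrality ratio at least $mH/88$. For $m=H$ we have $k\le n^{5/2}$, and the ratio is*
$$\Omega(\log^2k),\qquad\Omega(\log N\log k),\qquad\text{and}\qquad\Omega(\log^2n).$$

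*Proof.* By Lemmas 2.1 and 2.3, with positive probability the ratio is at least
$$\frac{mH^22^H/22}{(H+1)2^{H+1}}=\frac{mH^2}{44(H+1)}\ge\frac{mH}{88}.$$
When $m=H$, each of $\log n$, $\log k$ and $\log N$ is $\Theta(H)$, and $8^m\le n^{3/2}$. □

The form $\Omega(\log N\log k)$ holds throughout the range $H\le m\le2^H$, since there $\log N=\Theta(H)$ and $\log k=\Theta(m)$. In the next three subsections we start from an instance of Theorem 2.4 with $m=H$.

### 2.4 Integrality ratio for unit-weight trees

Following [HKK⁺07], subdivide every edge of weight $2^h$ into $2^h$ unit-weight edges, each inheriting its fractional capacity. The fractional solution keeps its value. A minimal integral solution uses each new path entirely or not at all, so the integral optimum is unchanged. The new tree has at most $2^Hn=2^{O(H)}$ vertices, and all three bounds of Theorem 2.4 persist.

### 2.5 Integrality ratio for $c$-HSTs

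Fix $c>1$. Replace each edge of weight $2^h$ by a path whose weights are the integer powers of $c$ in $[2^h,2^{h+1})$, decreasing away from the root. If there is no such power, contract the edge. Since $c^0=1$, no leaf edge is contracted, and we keep the same groups. Every root-to-leaf path now has the same weight sequence $c^s,\dots,c,1$, so the new tree is a $c$-HST. It has $\Theta_c(n)$ vertices.

A downward path in $\mathbb T$ from height $h\ge1$ to a leaf has weight $2^h-1$. Its new weight satisfies
$$\frac{2^h}c\le\sum_{t\ge0:\ c^t<2^h}c^t\le\frac c{c-1}\,2^h.\tag{4}$$
By the upper bound, the path replacing an edge is at most $2c/(c-1)$ times as heavy as that edge. With inherited capacities, the fractional value grows by at most this factor.

A minimal integral solution in the new tree is the union of the paths from $r$ to a set of leaves. The corresponding union in $\mathbb T$ splits into edge-disjoint downward paths ending at leaves, as one sees by adding the leaves one at a time. By the lower bound in (4), each of these paths retains at least $1/c$ of its weight. So the integral optimum shrinks by a factor of at most $c$.

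The ratio therefore drops by a factor of at most $2c^2/(c-1)$, and all three bounds hold for $c$-HSTs.

### 2.6 Integrality ratio for Directed Steiner Tree

We apply the usual reduction. Direct $\mathbb T$ away from $r$, and give each group a new terminal with a zero-weight arc from each of its members. Putting capacity $1$ on the new arcs extends the fractional solution at no cost. Any subgraph in which $r$ reaches all terminals contains a subtree of $\mathbb T$ that meets every group. The ratio is thus at least $H^2/88$ on a digraph with $n+k=2^{\Theta(H)}$ vertices, which is log-squared in the number of vertices.

## 3 Feige's instance

Feige's instance, as described in [HKK⁺07], is a complete 4-ary tree of height $L$ with $k=2^L$ independent random groups, generated by the two-out-of-four rule. We use the weights of Section 2.1: the edge above a vertex of height $h$ has weight $2^h$. The proof of Lemma 2.2 now applies to every vertex, including the root. It remains to show that the top levels can play the role of a high-degree root.

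For a fixed subtree $T$, put $\ell_v=-\ln(1-p_v)\in[0,\infty]$. If $v$ has children $1,2,3,4$, then
$$e^{-\ell_v}=\frac16\sum_{i<j}e^{-\ell_i-\ell_j}.\tag{5}$$

**Proposition 3.1.** *For every non-leaf vertex $v$ and every $M\ge8$,*
$$\min\{\ell_v,\tfrac54M\}\le\frac12\sum_{i=1}^4\min\{\ell_i,M\}.$$

*Proof.* Assume $\ell_1\le\ell_2\le\ell_3\le\ell_4$. If $\ell_4\le M$, then (5) and the arithmetic mean–geometric mean inequality give $\ell_v\le\frac12\sum_i\ell_i$, as required. If $\ell_2\ge M$, then the right side is at least $\frac32M$.

Otherwise $\ell_2<M<\ell_4$. Put $s=\ell_1+\ell_2$. Since $\min\{\ell_3,M\}\ge s/2$, the right side is at least $\frac34s+\frac12M$. Keeping one term of (5) gives $\ell_v\le s+\ln6\le s+M/4$. Hence the left side is at most $\min\{s,M\}+M/4\le\frac34s+\frac12M$. □

**Theorem 3.2.** *With the weights above, Feige's instance has integrality ratio $\Omega(\log^2k)$ with probability $1-o(1)$ as $L\to\infty$.*

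*Proof.* As in Lemma 2.1, $x_e=w_e/2^L$ is feasible, and its value is $L2^L$.

Let $L\ge7$ and $H=\lfloor L/7\rfloor$. Cut the tree off at depth $2H$, replace each group by its marked vertices at that depth, and divide all weights by $2^{L-2H}$. The result is a 4-ary tree of height $2H$ with our standard weights and $k$ independent random groups. Every integral solution of the original instance restricts to one of this smaller instance.

Fix a subtree $T$ of the smaller tree with $w(T)\le H^34^H/99$. Apply Proposition 3.1 at heights $H+1,\dots,2H$, taking $M=8(5/4)^{j-1}$ at height $H+j$. With both sums ranging over the vertices of height $H$, we get
$$\min\{\ell_r,\,8(5/4)^H\}\le2^{-H}\sum_v\min\{\ell_v,8\}\le2^{-H}\sum_v9p_v\le\frac{99\,w(T)}{H^24^H}\le H.$$
The second inequality uses $1-e^{-t}\ge t/(1+t)\ge t/9$ for $t=\min\{\ell_v,8\}$. The third uses Lemma 2.2. Since $8(5/4)^H>H$, we conclude that $\ell_r\le H$. That is, $T$ misses a random group with probability at least $e^{-H}$.

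The smaller tree has $n'\le2\cdot16^H$ vertices, so $ke^{-H}\ge(128/e)^H\ge n'$. Hence the probability that some such $T$ meets all groups is at most $2^{n'}e^{-n'}=o(1)$. Undoing the scaling, with probability $1-o(1)$ the original integral optimum exceeds $H^32^L/99$. The ratio is then at least $H^3/(99L)=\Omega(L^2)$. □

## 4 Discussion

Halperin et al. asked whether the $O(\log N\log k)$ bound of [GKR00] on the integrality ratio for trees is tight, and suggested analyzing Feige's instance. Theorem 2.4 shows that the bound is attained up to a constant factor. Theorem 3.2 shows that Feige's instance, which has bounded degree and $N=k=\Theta(\sqrt n)$, also attains it.

These results concern the relaxation only. The hardness reduction of [HK03] uses the exponential estimate of [HKK⁺07], and we have not shown that Lemma 2.2 can replace it there. For general graphs, our lower bound is simply the one for trees, and our argument does not decide whether the ratio of (1) can be larger.

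## References

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *37th Annual Symposium on Foundations of Computer Science*, pages 184–193, 1996.

[CZ26] Q. Chen and W. Zhu. Almost tight approximation algorithm for Group Steiner Tree. arXiv:2612.22755, 2026.

[GKR00] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the Group Steiner tree problem. *J. Algorithms*, 37(1):66–84, 2000.

[HK03] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *35th Annual ACM Symposium on Theory of Computing*, pages 585–594, 2003.

[HKK⁺07] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for Group Steiner Trees and Directed Steiner Trees. *SIAM J. Comput.*, 36(5):1494–1511, 2007.

[HY26] M. Hajiaghayi and C. Yun. Tight approximation bounds for Group Steiner Tree and Directed Steiner Tree. arXiv:2612.22610, 2026.

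[LL22] S. Li and B. Laekhanukit. Polynomial integrality gap of flow LP for Directed Steiner Tree. In *ACM-SIAM Symposium on Discrete Algorithms*, 2022. arXiv:2110.13350.

[Lyo92] R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 20:2043–2088, 1992.

[NW59] C. St. J. A. Nash-Williams. Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.*, 55:181–194, 1959.

[ZK02] L. Zosin and S. Khuller. On directed Steiner trees. In *13th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 59–63, 2002.
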